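# Functions of epistemically independent variables and the constant odds ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which uncertainty models arise when many variables with the same credal set are combined under epistemic independence and then summarised by a function. We work on finite spaces, with a marginal credal set that contains no point mass. If the values of the function are drawn independently from a fixed positive distribution, the resulting model converges almost surely to a constant odds ratio model. Its distortion factor is the largest among the constant odds ratio models contained in the marginal. For an imprecise marginal, this number settles the general question: a credal set can be approximated by some choice of function if and only if it contains a constant odds ratio model with that factor. We also consider non-vacuous monotone transformations of a probability. Among them, only the constant odds ratio makes combining and then distorting at least as precise on events as distorting and then combining, for all positive marginals and any number of epistemically independent variables.

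**Keywords:** neighbourhood models, epistemic independence, constant odds ratio, independent natural extension, Santha–Vazirani sources

## 1. Introduction

Destercke, Montes and Miranda [5] compare how six distortion models [9] respond to merging, marginalisation and independent products. Vertical barrier models have since been examined in a similar way [8]. One of the comparisons in [5] opposes two ways of building a joint model: combining the precise marginals and distorting the result, or distorting the marginals and combining them by the strong product. The authors find that neither dominates the other, and remark that this carries over to other notions of independence.

The remark has an exception. Under epistemic independence, the constant odds ratio (COR) model of the product probability is *contained* in the product of the marginal COR models. Since that inclusion survives marginalisation, some imprecision remains however the variables are summarised. This suggests a question about arbitrary marginals: *what models can be obtained by forming an epistemically independent product and keeping only a function of the variables?*

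We answer it, up to arbitrarily small error, for every imprecise marginal that contains no point mass. The answer depends on one number, the largest distortion factor of a COR model inside the marginal, which we call its *COR radius*. After the preliminaries in Section 2, we proceed as follows:

- Section 3 introduces the COR radius and computes it for several distortion models.
- Section 4 shows that a random function of many copies of a marginal with no point mass is asymptotically described by a COR model with the same radius.
- Section 5 proves that an imprecise marginal of this kind yields exactly the credal sets whose radius is at least its own.
- Section 6 returns to the comparison in [5], and shows that dominance for all marginals and any number of variables singles out the COR among non-vacuous monotone transformations.

The closest earlier results come from randomness extraction. The epistemically independent product of binary marginals $[\frac12-\epsilon,\frac12+\epsilon]$ is known there as a *strong Santha–Vazirani source*, a variant of the sources of [11]. Reingold, Vadhan and Wigderson [10] observed that it contains what we would call a COR model around the uniform distribution. We borrow this idea in Lemma 1(d). Gavinsky and Pudlák [6, Lem. 2] showed that the syndrome of a Hamming code maps it into such a COR model on $\{0,1\}^d$. Together, these results identify one image of the product for a symmetric binary marginal.

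General marginals are treated in [1, 2], where each variable is constrained given the *preceding* ones only. Those papers determine when an almost unbiased bit can be extracted, and [1] estimates the least bias up to a quadratic gap. For the two-sided constraints of epistemic independence, we obtain the least bias exactly, as a corollary of the description of all attainable models.

## 2. Preliminary concepts

### 2.1. Notation

All possibility spaces are finite and have at least two elements. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$ and $\mathbb P^*(\mathcal X)$ for the strictly positive ones. The expectation of a gamble $f:\mathcal X\to\mathbb R$ is $P(f)$, and $fP$ is the function $x\mapsto f(x)P(x)$. Indicators are written $I_A$ or $I[\cdot]$, and $o(p)=p/(1-p)$ denotes odds.

A *credal set* is a non-empty closed convex set $\mathcal M\subseteq\mathbb P(\mathcal X)$. It is determined by the closed convex cone
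$$\mathcal D(\mathcal M)=\{f\mid P(f)\ge0\ \ \forall P\in\mathcal M\}.$$
We call $\mathcal M$ *imprecise* if it has more than one element. We call it *non-degenerate* if it contains no point mass, that is, if
$$\theta:=\max\{P(x)\mid P\in\mathcal M,\ x\in\mathcal X\}<1.$$
This is weaker than the assumption $\mathcal M\subseteq\mathbb P^*(\mathcal X)$ made in [5].

Given $\varphi:\mathcal X\to\mathcal Z$, we write $\varphi(P)$ for the distribution of $\varphi$ under $P$, and $\varphi(\mathcal M)=\{\varphi(P)\mid P\in\mathcal M\}$. Marginalisation is the case where $\varphi$ is a projection. Credal sets are compared by the Hausdorff distance $d_H$ induced by the total variation distance $d_{TV}$.

### 2.2. The constant odds ratio model

**Definition 1.** For $P\in\mathbb P(\mathcal X)$ and $\delta\in[0,1]$, the *COR model* with centre $P$ and factor $\delta$ is
$$C^\delta(P)=\Big\{\frac{hP}{P(h)}\ \Big|\ h:\mathcal X\to[1-\delta,1],\ P(h)>0\Big\}.$$

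For positive $P$ and $\delta\in(0,1)$, this is the credal set in [5, Eq. (23)]. When $\delta<1$, its lower and upper probabilities of an event $A$ are $\ell_\delta(P(A))$ and $u_\delta(P(A))$, where
$$\ell_\delta(p)=\frac{(1-\delta)p}{1-\delta p},\qquad u_\delta(p)=\frac{p}{1-\delta+\delta p}.$$
These mutually inverse functions respectively multiply and divide the odds by $1-\delta$.

### 2.3. Independent products

For $x\in\mathcal X_1\times\dots\times\mathcal X_n$, let $x^{i,a}$ be the result of replacing $x_i$ by $a$. The set $\{x^{i,a}\mid a\in\mathcal X_i\}$ is a *line in direction $i$*.

The *independent natural extension* [4] is the most conservative joint model under epistemic independence. Its credal set $\mathcal M_1\otimes\dots\otimes\mathcal M_n$ consists of the probability measures $Q$ such that
$$\sum_{a\in\mathcal X_i}Q(x^{i,a})f(a)\ge0\qquad\forall i,\ \forall x,\ \forall f\in\mathcal D(\mathcal M_i).\tag{1}$$
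In other words, the distribution of each variable given all the others lies in $\mathcal M_i$ whenever it is defined. This product is associative and has the $\mathcal M_i$ as its marginals. It contains the *strong product*, the convex hull of the measures $P_1\times\dots\times P_n$ with $P_i\in\mathcal M_i$. For equal factors we write $\mathcal M^{\otimes n}$ and $\mathcal M^{\boxtimes n}$ for these two products, and $P^n$ for the product measure.

The next lemma reflects the known invariance of COR models under conditioning and marginalisation [12, 13].

**Lemma 1.**

(a) *$C^\delta(P)$ increases with $\delta$, lies within distance $\delta$ of $P$, and depends continuously on $(\delta,P)\in[0,1)\times\mathbb P(\mathcal X)$.*

(b) *$C^\delta(P)\subseteq\mathcal M$ if and only if $P(hf)\ge0$ for all $f\in\mathcal D(\mathcal M)$ and all $h:\mathcal X\to\{1-\delta,1\}$.*

(c) *$\varphi(C^\delta(P))=C^\delta(\varphi(P))$ for every map $\varphi$.*

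(d) *If $C^\delta(P_i)\subseteq\mathcal M_i$ for all $i$, then $C^\delta(P_1\times\dots\times P_n)\subseteq\mathcal M_1\otimes\dots\otimes\mathcal M_n$.*

*Proof.* (a) Monotonicity is clear, and every element of $C^\delta(P)$ dominates $(1-\delta)P$. For continuity, write $h=1-\delta g$ with $g$ in the compact set $[0,1]^{\mathcal X}$.

(b) The condition $P(hf)\ge0$ is linear in $h$, so it suffices to check it at the vertices of $[1-\delta,1]^{\mathcal X}$.

(c) The conditional expectation of $h$ given $\varphi$ takes values in $[1-\delta,1]$, which gives one inclusion. For the other, compose a function on $\mathcal Z$ with $\varphi$.

(d) On a line in direction $i$, the function $h\cdot(P_1\times\dots\times P_n)$ is a non-negative multiple of $h'P_i$ for some $h':\mathcal X_i\to[1-\delta,1]$. Hence (1) holds. □

### 2.4. Aim of the paper

**Definition 2.** A credal set $\mathcal N\subseteq\mathbb P(\mathcal Z)$ is *attainable* from $\mathcal M\subseteq\mathbb P(\mathcal X)$ if for every $\epsilon>0$ there are $n$ and $\varphi:\mathcal X^n\to\mathcal Z$ such that $d_H(\varphi(\mathcal M^{\otimes n}),\mathcal N)<\epsilon$.

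We want to know which credal sets are attainable, and which one is produced by a typical $\varphi$.

## 3. The COR radius

By Lemma 1(b), the pairs $(r,P)$ with $C^r(P)\subseteq\mathcal M$ form a compact set. The following maxima therefore exist.

**Definition 3.** For $P\in\mathcal M$, let $\rho_{\mathcal M}(P)=\max\{r\in[0,1]\mid C^r(P)\subseteq\mathcal M\}$. The *COR radius* of $\mathcal M$ is $\rho(\mathcal M)=\max_{P\in\mathcal M}\rho_{\mathcal M}(P)$.

The same compactness shows that $\rho_{\mathcal M}$ is upper semicontinuous. Moreover, $\rho(\mathcal M)<1$ if and only if $\mathcal M$ is non-degenerate.

**Proposition 2.** *We have $\rho(\varphi(\mathcal M))\ge\rho(\mathcal M)$ and $\rho(\mathcal M_1\otimes\dots\otimes\mathcal M_n)=\min_i\rho(\mathcal M_i)$.*

*Proof.* The first claim follows from Lemma 1(c). Applied to the projections, it gives "$\le$" in the second. Lemma 1(d) gives "$\ge$". □

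**Proposition 3.** *Let $P_0\in\mathbb P^*(\mathcal X)$ and $\delta\in(0,1)$.*

(a) *The COR model $C^\delta(P_0)$ has radius $\delta$.*

(b) *The radius $\rho$ of the linear-vacuous (LV) model $\{Q\mid Q\ge(1-\delta)P_0\}$ is the solution of $\sum_x u_\rho((1-\delta)P_0(x))=1$.*

(c) *If $(1+\delta)P_0(x)<1$ for all $x$, the radius $\rho$ of the pari mutuel model (PMM) $\{Q\mid Q\le(1+\delta)P_0\}$ is the solution of $\sum_x\ell_\rho((1+\delta)P_0(x))=1$.*

(d) *Consider a p-box on $x_1<\dots<x_k$ with $0<\underline F(x_i)\le\overline F(x_i)<1$ for $i<k$. Its radius $\rho$ satisfies*
$$(1-\rho)^2=\max_{i<k}\frac{o(\underline F(x_i))}{o(\overline F(x_i))}.$$

*Proof.* (a) If $0<P(A)<1$, the ratio of the lower to the upper odds of $A$ under $C^r(P)$ is $(1-r)^2$. Hence $C^r(P)\subseteq C^\delta(P_0)$ forces $r\le\delta$.

(b) The set $C^r(P)$ lies in the model if and only if $P(x)\ge u_r((1-\delta)P_0(x))$ for all $x$. Such a $P$ exists if and only if these bounds sum to at most one, and their sum is continuous and strictly increasing in $r$.

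(c) Argue in the same way with $P(x)\le\ell_r((1+\delta)P_0(x))$.

(d) The inclusion amounts to $u_r(\underline F(x_i))\le F_P(x_i)\le\ell_r(\overline F(x_i))$ for $i<k$. The bounds are non-decreasing in $i$, so $P$ exists if and only if none of these intervals is empty. □

**Example 1.** Let $P_0$ be uniform on four points and $\delta=0.1$. The COR, PMM and LV models have radii $1/10$, $4/33$ and $4/31$. The Kolmogorov model, which is the p-box with bounds $F_{P_0}\pm\delta$, has radius $1/3$.

The total variation (TV) model also has radius $1/3$. It is contained in the Kolmogorov model, and it contains $C^{1/3}(P_0)$, whose lower probabilities $2/11$, $2/5$, $2/3$ are at least $0.15$, $0.4$, $0.65$. ♦

## 4. Random functions of independent variables

In this section $\mathcal M\subseteq\mathbb P(\mathcal X)$ is non-degenerate and $k=|\mathcal X|$. We write $x\sim y$ when $x,y\in\mathcal X^n$ differ in exactly one coordinate. The empirical distribution of the coordinates of $x$ is $T_x\in\mathbb P(\mathcal X)$.

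Fix a Lipschitz map $R:\mathbb P(\mathcal X)\to\mathbb P^*(\mathcal Z)$, written $P\mapsto R_P$. For each $n$, let $\varphi_n:\mathcal X^n\to\mathcal Z$ be a random function whose values are independent, with $\varphi_n(x)$ distributed as $R_{T_x}$. The main case is that of a constant $R$, and the general one will be needed in Section 5. The symbols $\Pr$ and $\mathbb E$, and the words "almost surely", refer to the choice of the $\varphi_n$.

We use the bounded differences inequality [7]. If $S$ is a function of independent variables, and changing the $j$-th one alters $S$ by at most $c_j$, then
$$\Pr(S\ge\mathbb ES+t)\le\exp\Big(-2t^2\Big/\sum_jc_j^2\Big)\qquad\forall t>0.\tag{2}$$

### 4.1. Patterns along lines

We want to choose the gamble in (1) according to the values that $\varphi_n$ takes on the line. For a typical point, each pattern of values appears in about the expected proportion of the lines through it. However, $Q$ may be chosen after $\varphi_n$, and may concentrate on an exponentially small set. The first two lemmas show that it cannot concentrate on the atypical points.

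**Lemma 4.** *For every $g:\mathcal X^n\to[0,\infty)$ and $Q\in\mathcal M^{\otimes n}$,*
$$Q(g)\le\frac1{(1-\theta)n}\max_y\sum_{x\sim y}g(x).$$

*Proof.* Applying (1) to $f=\theta-I_{\{x_i\}}$ gives $(1-\theta)Q(x)\le\sum_{b\ne x_i}Q(x^{i,b})$. Summing over $i$, we get $(1-\theta)nQ(x)\le\sum_{y\sim x}Q(y)$. Now multiply by $g(x)$ and sum over $x$. □

For a *pattern* $\pi:\mathcal X\to\mathcal Z$ and $a\in\mathcal X$, define
$$J_i^\pi(x)=\prod_{b\ne x_i}I[\varphi_n(x^{i,b})=\pi(b)],\qquad \xi^{\pi,a}(x)=\frac1n\sum_{i:\,x_i=a}\big(J_i^\pi(x)-\mathbb EJ_i^\pi(x)\big).$$

**Lemma 5.** *Almost surely, for all large $n$, all $\pi$, all $a$ and all $Q\in\mathcal M^{\otimes n}$,*
$$Q(|\xi^{\pi,a}|)\le\frac{2k^3}{(1-\theta)\sqrt n}.\tag{3}$$

*Proof.* Fix $\pi$, $a$ and $y$, and let $S=\sum_{x\sim y}|\xi^{\pi,a}(x)|$. For fixed $x$, the indicators $J_1^\pi(x),\dots,J_n^\pi(x)$ involve disjoint sets of values of $\varphi_n$, so they are independent. Thus $\mathbb E|\xi^{\pi,a}(x)|\le n^{-1/2}$ and $\mathbb ES\le k\sqrt n$.

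Changing one value $\varphi_n(v)$ affects $\xi^{\pi,a}(x)$ only if $x\sim v$, and then by at most $1/n$. There are three cases:

- If $v=y$, then $S$ changes by at most $k$.
- If $v$ differs from $y$ in one or two coordinates, the two points have at most $k$ common neighbours, so $S$ changes by at most $k/n$. There are at most $k^2n^2$ such $v$.
- For any other $v$, $S$ does not change.

The squared changes sum to at most $2k^4$. By (2) with $t=k^3\sqrt n$,
$$\Pr(S\ge2k^3\sqrt n)\le e^{-k^2n}.$$
There are $k^{n+1}|\mathcal Z|^k$ triples $(y,a,\pi)$, so the union bound is summable in $n$. The Borel–Cantelli lemma and Lemma 4 give (3). □

Let $H_z(x)=I[\varphi_n(x)=z]/R_{T_x}(z)$.

**Lemma 6.** *Suppose that (3) holds for all large $n$. For every pattern $\pi$, every $f\in\mathcal D(\mathcal M)$ and every Lipschitz $w:\mathbb P(\mathcal X)\to[0,\infty)$,*
$$\sum_xQ(x)\,w(T_x)\sum_{a\in\mathcal X}T_x(a)f(a)H_{\pi(a)}(x)\ge-O(n^{-1/2}),\tag{4}$$
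*uniformly in $Q\in\mathcal M^{\otimes n}$.*

*Proof.* The function $W(P)=w(P)/\prod_bR_P(\pi(b))$ is non-negative and Lipschitz. Let
$$G_i(x)=I[\varphi_n(x)=\pi(x_i)]\,J_i^\pi(x).$$
This is the indicator that $\varphi_n$ has pattern $\pi$ on the line through $x$ in direction $i$. Fix $a_0\in\mathcal X$. Both $G_i(x)$ and $W(T_{x^{i,a_0}})$ are constant on that line, so (1) gives
$$\sum_xQ(x)\,W(T_{x^{i,a_0}})\,G_i(x)f(x_i)\ge0.$$
Changing one coordinate moves $T_x$ by at most $1/n$. We may therefore replace $T_{x^{i,a_0}}$ by $T_x$ at a cost $O(1/n)$. Averaging over $i$, we obtain
$$\sum_xQ(x)W(T_x)\sum_af(a)\,I[\varphi_n(x)=\pi(a)]\ \frac1n\sum_{i:\,x_i=a}J_i^\pi(x)\ge-O(1/n).$$
Since $R$ is Lipschitz,
$$\frac1n\sum_{i:\,x_i=a}J_i^\pi(x)=T_x(a)\prod_{b\ne a}R_{T_x}(\pi(b))+\xi^{\pi,a}(x)+O(1/n).$$
Substituting this and bounding the terms in $\xi^{\pi,a}$ by (3) gives (4). □

### 4.2. The limit model

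Writing $\overline{ch}$ for the closed convex hull, define
$$\mathcal N_R=\overline{ch}\bigcup_{P\in\mathcal M}C^{\rho_{\mathcal M}(P)}(R_P).\tag{5}$$

**Theorem 7.** *Let $\mathcal M$ be non-degenerate and let $R:\mathbb P(\mathcal X)\to\mathbb P^*(\mathcal Z)$ be Lipschitz. Then $\varphi_n(\mathcal M^{\otimes n})\to\mathcal N_R$ almost surely. Moreover, for each $P\in\mathcal M$, $\varphi_n(P^n)\to R_P$ almost surely.*

*Proof.* Fix $P\in\mathcal M$. The random number $\varphi_n(P^n)(z)$ has mean $\sum_xP^n(x)R_{T_x}(z)$, which tends to $R_P(z)$ by the law of large numbers. Its variance is at most $\sum_xP^n(x)^2\le\theta^n$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely within $1/n$ of its mean for all large $n$. This proves the second claim.

By Lemma 1(c,d),
$$\varphi_n(\mathcal M^{\otimes n})\supseteq C^{\rho_{\mathcal M}(P)}(\varphi_n(P^n)),$$
and the right-hand side tends to $C^{\rho_{\mathcal M}(P)}(R_P)$. For each $\epsilon>0$, finitely many of these limits have a convex hull that is $\epsilon$-dense in $\mathcal N_R$. Hence, almost surely, $\mathcal N_R$ eventually lies in any given neighbourhood of $\varphi_n(\mathcal M^{\otimes n})$.

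For the converse, fix an outcome for which Lemma 5 holds. By compactness, it suffices to prove that if $Q_n\in\mathcal M^{\otimes n}$ and $\varphi_n(Q_n)\to\nu$ along a subsequence, then $\nu\in\mathcal N_R$.

Along a further subsequence, the distribution of $(T_x,\varphi_n(x))$ under $Q_n$ converges weakly on the compact space $\mathbb P(\mathcal X)\times\mathcal Z$. Write the limit as
$$\lambda(dP)\,h_P(z)R_P(z),$$
where $\lambda$ is its first marginal, $h_P\ge0$ and $R_P(h_P)=1$. The integrand in (4) is a continuous function of $(T_x,\varphi_n(x))$, so in the limit
$$\int w(P)\,P\big((h_P\circ\pi)f\big)\,\lambda(dP)\ge0.$$
This holds for every non-negative Lipschitz $w$. There are finitely many patterns and $\mathcal D(\mathcal M)$ is separable. Thus, for $\lambda$-almost every $P$,
$$P\big((h_P\circ\pi)f\big)\ge0\qquad\forall\pi,\ \forall f\in\mathcal D(\mathcal M).$$

Take such a $P$, and put $r=1-\min h_P/\max h_P$. Every function $\mathcal X\to\{1-r,1\}$ equals $(h_P\circ\pi)/\max h_P$ for some $\pi$. By Lemma 1(b), $C^r(P)\subseteq\mathcal M$, so $P\in\mathcal M$ and $r\le\rho_{\mathcal M}(P)$. It follows that
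$$h_PR_P\in C^r(R_P)\subseteq\mathcal N_R.$$
Since $\mathcal N_R$ is closed and convex, $\nu=\int h_PR_P\,\lambda(dP)$ belongs to it. □

When $R$ is constant, the sets in (5) are nested, and the limit retains nothing of $\mathcal M$ except its radius.

**Theorem 8.** *Let $\mathcal M$ be non-degenerate with radius $\rho$, and let the values of $\varphi_n$ be independent with a common distribution $R\in\mathbb P^*(\mathcal Z)$. Then, almost surely,*
$$\varphi_n(\mathcal M^{\otimes n})\longrightarrow C^\rho(R).$$
*If in addition $\mathcal M\subseteq\mathbb P^*(\mathcal X)$ and $\rho>0$, the Hausdorff distance is almost surely $O(n^{-1/2})$.*

*Proof.* The convergence is a special case of Theorem 7, so only the rate needs proof. Take $P\in\mathcal M$ with $\rho_{\mathcal M}(P)=\rho$. We saw that $\varphi_n(P^n)=R+O(1/n)$ almost surely. As $C^\rho(\cdot)$ is Lipschitz, $C^\rho(R)$ lies within $O(1/n)$ of $\varphi_n(\mathcal M^{\otimes n})$.

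For the other direction, associate with any family $(f_A)_{A\subseteq\mathcal X}$ in $\mathcal D(\mathcal M)$ the gambles
$$\alpha=\sum_Af_AI_A,\qquad\beta=\sum_Af_AI_{A^c}.$$
We claim that each $P\in\mathbb P(\mathcal X)$ has a neighbourhood, and a family, such that all $P'$ in the neighbourhood satisfy
$$P'(\alpha)<0\quad\text{and}\quad P'(\alpha+(1-\rho)\beta)\le0.\tag{6}$$

- Suppose $P\notin\mathcal M$. Choose $f_{\mathcal X}$ with $P(f_{\mathcal X})<0$, and let the other $f_A$ vanish.
- Suppose $P\in\mathcal M$ and $C^\rho(P)\not\subseteq\mathcal M$. Lemma 1(b) gives a family with $P(\alpha+(1-\rho)\beta)<0$. Since $P(\alpha+\beta)\ge0$, we get $P(\beta)>0$ and then $P(\alpha)<0$. These strict inequalities persist near $P$.
- Suppose $C^\rho(P)\subseteq\mathcal M$. Then $P$ is interior to $\mathcal M$, so $P(f)>0$ for every non-zero $f\in\mathcal D(\mathcal M)$. The families with $\sum_AP(f_A)=1$ therefore form a compact convex set. Let $r\in(\rho,1)$. By Lemma 1(b), for every $P'$ one of these families satisfies $P'(\alpha+(1-r)\beta)<0$. By the minimax theorem, one of them satisfies $\alpha+(1-r)\beta\le0$ pointwise. Letting $r\downarrow\rho$, compactness gives one with $\alpha+(1-\rho)\beta\le0$. Since $P(\alpha+\beta)=1$, we again get $P(\beta)>0$ and $P(\alpha)<0$.

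This proves the claim. Choose a finite Lipschitz partition of unity $(\chi_j)$ on $\mathbb P(\mathcal X)$ such that (6) holds on the support of $\chi_j$ for some family, with gambles $\alpha_j,\beta_j$.

Fix $z\ne z'$. Apply (4) with $w(P)=\chi_j(P)/|P(\alpha_j)|$, the gamble $f_A$ of the $j$-th family, and the pattern equal to $z$ on $A$ and $z'$ on $A^c$. Summing over $A$ and using (6),
$$\sum_xQ(x)\chi_j(T_x)\Big(\frac{H_{z'}(x)}{1-\rho}-H_z(x)\Big)\ge-O(n^{-1/2}).$$
Now sum over $j$. The density $h(z)=Q(H_z)$ of $\varphi_n(Q)$ with respect to $R$ then satisfies
$$\min h\ge(1-\rho)\max h-O(n^{-1/2}).$$
Replacing $h$ by $\max\{h,(1-\rho)\max h\}$ and normalising gives an element of $C^\rho(R)$ within $O(n^{-1/2})$ of $\varphi_n(Q)$. □

Different marginals can be handled by associativity. If each of the non-degenerate credal sets $\mathcal M_1,\dots,\mathcal M_m$ is used $n$ times, apply Theorem 8 to $\mathcal M_1\otimes\dots\otimes\mathcal M_m$. By Proposition 2, the limit has factor $\min_i\rho(\mathcal M_i)$.

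### 4.3. Other notions of independence

Suppose that $\mathcal M$ is the credal set of a belief function with random set $S$. *Random set independence* [3] then yields the belief function of $S_1\times\dots\times S_n$, where the $S_i$ are independent copies of $S$. Standard counting arguments show that both this notion and the strong product have trivial limits.

**Proposition 9.** *Let $\mathcal M$, $R$ and $\varphi_n$ be as in the first part of Theorem 8. Almost surely:*

(a) *$\varphi_n(\mathcal M^{\boxtimes n})\to\{R\}$;*

(b) *if $\mathcal M$ is the credal set of a non-additive belief function, the image under $\varphi_n$ of its $n$-fold random set product tends to $\mathbb P(\mathcal Z)$.*

*Proof.* (a) The polytope $\{P\mid P(a)\le\theta\ \forall a\}$ contains $\mathcal M$. If it has $v$ vertices, then $\mathcal M^{\boxtimes n}$ lies in the convex hull of $v^n$ measures $Q$, each with $\sum_xQ(x)^2\le\theta^n$. For each of them, (2) gives
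$$\Pr\big(|\varphi_n(Q)(z)-R(z)|\ge1/n\big)\le2\exp(-2\theta^{-n}/n^2).$$
The union bound is summable in $n$.

(b) Let $p>0$ be the probability that $|S|\ge2$. The random set $S_1\times\dots\times S_n$ has at least $2^{pn/2}$ points with probability tending to one. There are at most $2^{kn}$ product sets. On each one of at least that size, $\varphi_n$ omits a given value $z$ with probability at most $(1-R(z))^{2^{pn/2}}$. Hence, almost surely, for large $n$ all these sets are mapped onto $\mathcal Z$. The upper probability of every $\{z\}$ therefore tends to one. □

## 5. Attainable models

**Theorem 10.** *Let $\mathcal M$ be non-degenerate and imprecise. A credal set $\mathcal N$ on any finite space is attainable from $\mathcal M$ if and only if $\rho(\mathcal N)\ge\rho(\mathcal M)$.*

*Proof.* Write $\rho=\rho(\mathcal M)<1$. By Proposition 2, every $\varphi(\mathcal M^{\otimes n})$ contains a COR model with factor $\rho$. If such images converge to $\mathcal N$, the centres have a convergent subsequence. Lemma 1(a) then shows that $\mathcal N$ contains a COR model with factor $\rho$.

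Conversely, suppose that $C^\rho(R^*)\subseteq\mathcal N\subseteq\mathbb P(\mathcal Z)$, and let $\epsilon>0$. Take an extreme point $P_0$ of $\mathcal M$. Since it is not a point mass, there is an event $A$ with $0<P_0(A)<1$. For any $r\in(0,1)$, the functions $1-rI_A$ and $1-rI_{A^c}$ define two distinct elements of $C^r(P_0)$ that have $P_0$ strictly between them. Hence $\rho_{\mathcal M}(P_0)=0$.

By upper semicontinuity, there is $s>0$ such that $\rho_{\mathcal M}(P)<\epsilon$ for all $P\in\mathcal M$ with $d_{TV}(P,P_0)\le s$. Since $\mathcal M$ is convex and imprecise, we may take $s$ so small that $\mathcal M$ has points at every distance $t\in[0,s]$ from $P_0$.

Choose a Lipschitz path $\gamma:[0,\infty)\to\mathcal N$ that visits a finite $\epsilon$-dense subset of $\mathcal N$ during $[0,s]$ and equals $R^*$ on $[s,\infty)$. Put
$$R_P=\gamma(d_{TV}(P,P_0)),$$
and define $\mathcal N_R$ by (5). Consider the set contributed by $P\in\mathcal M$:

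- If $d_{TV}(P,P_0)\le s$, it lies within $\epsilon$ of $R_P\in\mathcal N$, by Lemma 1(a).
- Otherwise it is contained in $C^\rho(R^*)\subseteq\mathcal N$.

Moreover, $\mathcal N_R$ contains the whole path. Thus $d_H(\mathcal N_R,\mathcal N)\le\epsilon$.

Finally, mix every $R_P$ with a small fixed amount of the uniform distribution, so that it becomes strictly positive. The map $(r,P)\mapsto C^r(P)$ is uniformly continuous on $[0,\rho]\times\mathbb P(\mathcal Z)$, so we can do this while moving $\mathcal N_R$ by at most $\epsilon$. Theorem 7 then provides $n$ and $\varphi$ with $d_H(\varphi(\mathcal M^{\otimes n}),\mathcal N)<3\epsilon$. □

In particular, any two non-degenerate imprecise credal sets are comparable: at least one is attainable from the other.

**Example 2.** In Example 1, the LV model is attainable from the PMM, but the PMM is not attainable from the LV model. The TV and Kolmogorov models are attainable from each other, although the first is strictly contained in the second. ♦

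We can also say how close to a fair coin an event can be.

**Corollary 11.** *Let $\mathcal M$ be non-degenerate. Then*
$$\inf_{n,\ A\subseteq\mathcal X^n}\ \max_{Q\in\mathcal M^{\otimes n}}\Big|Q(A)-\frac12\Big|=\frac1{2-\rho(\mathcal M)}-\frac12.$$

*Proof.* Write $\rho=\rho(\mathcal M)$, and take $P$ with $C^\rho(P)\subseteq\mathcal M$. One of $A$ and $A^c$ has $P^n$-probability at least $\frac12$. By Lemma 1(d), its upper probability is at least $u_\rho(\frac12)=1/(2-\rho)$. Theorem 8 with $R=(\frac12,\frac12)$ shows that this bound is approached. □

For the marginal $[\frac12-\epsilon,\frac12+\epsilon]$ the right-hand side is $\epsilon$, in agreement with [10, 11].

## 6. Combining and distorting

We now return to the comparison in [5]. Let $\tau:[0,1]\to[0,1]$ be non-decreasing, with $\tau(p)\le p$ and $\tau(1)=1$. Assume that it is *non-vacuous*, meaning that $\tau(q)>0$ for some $q<1$. It defines the distortion model
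$$\mathcal M_\tau(P)=\{Q\mid Q(A)\ge\tau(P(A))\ \ \forall A\}.$$
The lower probabilities of the PMM, LV, COR and TV models all have the form $\tau\circ P$.

Given positive marginals $P_1,\dots,P_n$, let $\underline E$ be the lower probability of $\mathcal M_\tau(P_1)\otimes\dots\otimes\mathcal M_\tau(P_n)$. Combining first is at least as precise on events as distorting first when
$$\tau\big((P_1\times\dots\times P_n)(A)\big)\ge\underline E(A)\qquad\text{for every event }A.\tag{7}$$

**Theorem 12.** *For $\tau$ as above, the following are equivalent:*

(a) *Equation (7) holds for all $n$ and all positive marginals.*

(b) *Equation (7) holds for all $n$ and all identical positive binary marginals.*

(c) *$\tau=\ell_\delta$ for some $\delta\in[0,1)$.*

*Proof.* Under (c) we have $C^\delta(P_i)\subseteq\mathcal M_\tau(P_i)$, so (a) follows from Lemma 1(d). Clearly (a) implies (b).

Assume (b). For $s\in(0,1)$, let $P_s$ be the measure on $\{0,1\}$ with $P_s(1)=s$. Then $\mathcal M_\tau(P_s)$ is the set of measures $Q$ with $Q(1)\in[\tau(s),1-\tau(1-s)]$.

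Take $q<1$ with $\tau(q)>0$, and use the marginal $P_q$. Summing (1) over lines shows that every $Q$ in the product satisfies
$$Q(x_1=\dots=x_j=1)\ge\tau(q)\,Q(x_1=\dots=x_{j-1}=1).$$
Hence (7) gives $\tau(q^n)\ge\tau(q)^n>0$, and $\tau$ is positive on $(0,1)$.

It follows that every $\mathcal M_\tau(P_s)$ is non-degenerate, and that $\kappa(p)=o(\tau(p))/o(p)$ takes values in $(0,1]$ for $p\in(0,1)$. By Proposition 3(d), the radius $\rho_s$ of $\mathcal M_\tau(P_s)$ satisfies
$$(1-\rho_s)^2=\kappa(s)\kappa(1-s).$$

Let $0<p'<p<1$. Theorems 7 and 8, with $R=(p',1-p')$, give events $A_n$ such that
$$P_s^n(A_n)\to p'\quad\text{and}\quad\underline E(A_n)\to\ell_{\rho_s}(p').$$
By (7) and monotonicity, $\tau(p)\ge\ell_{\rho_s}(p')$. Letting $p'\uparrow p$, we obtain
$$\kappa(p)^2\ge\kappa(s)\kappa(1-s)\qquad\forall p,s\in(0,1).$$
Thus $m=\inf\kappa$ is positive and $m^2\ge\kappa(s)\kappa(1-s)$. Both factors are at least $m$, so $\kappa(s)=m$ for every $s$. This is (c), with $\delta=1-m$. □

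The other possible dominance relations hold only when there is no distortion.

**Proposition 13.** *Let $\tau$ be as above, and suppose that one of the following holds for all $n$ and all identical positive binary marginals:*

(a) *Equation (7), with $\underline E$ taken from the strong product;*

(b) *the reverse of Equation (7), with $\underline E$ taken from either product.*

*Then $\tau$ is the identity.*

*Proof.* (a) The strong product is the smaller credal set, so Theorem 12(b) holds and the marginal models are non-degenerate. Repeat the argument with the events $A_n$, now using Proposition 9(a). It gives $\tau(p)\ge p'$ for all $p'<p$.

(b) Suppose that $\tau(s)<s$ for some $s$. Let $A_n$ be the event that the frequency of ones exceeds $(s+\tau(s))/2$. Then $P_s^n(A_n)\to1$. Both products contain the independent repetition of the measure giving probability $\tau(s)$ to $1$, so $\underline E(A_n)\to0$. Hence $\tau$ vanishes on $[0,1)$, a contradiction. □

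**Example 3.** In [5, Ex. 12], the marginals $(0.3,0.7)$ and $(0.5,0.5)$ are distorted into COR models with $\delta=0.1$. The diagonal has lower probability $9/19$ if we combine first, and the larger value $900/1843$ under the strong product.

Under epistemic independence its lower probability is exactly $9/19$. It is at most $9/19$ by Lemma 1(d), and at least $9/19$ by conditioning on the first variable. This counterexample to dominance therefore does not transfer to epistemic independence, contrary to the remark in [5, Sec. 9]. The examples there that use only product events and their complements are unaffected. ♦

## 7. Conclusions

Table 1 summarises how the notion of independence affects our results.

| Independence | Limit under a random function | Non-vacuous $\tau$ satisfying (7) for all $n$ and all positive marginals |
|---|---|---|
| Strong | $\{R\}$ (Prop. 9) | Identity only (Prop. 13) |
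| Epistemic | $C^{\rho(\mathcal M)}(R)$ (Thm. 8) | COR only (Thm. 12) |
| Random set | $\mathbb P(\mathcal Z)$ (Prop. 9) | Not studied |

**Table 1.** The middle column assumes that $\mathcal M$ is non-degenerate. Its last entry also assumes that $\mathcal M$ is given by a non-additive belief function.

Three remarks concern the scope of these results:

- Neither hypothesis of Theorem 10 can simply be removed. A precise marginal yields only precise models, and a vacuous marginal yields only models that are vacuous on a subset.
- The necessity part of Theorem 12 uses arbitrarily many variables. We have not characterised the transformations that satisfy (7) for two variables only.
- Our functions are obtained by a probabilistic argument. We do not know whether the rate in Theorem 8 is optimal, and we give no explicit construction for a general marginal, such as the one in [6] for symmetric binary marginals.
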